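# Finite Linear Markov Cotype Forces Superreflexivity, and So Does the Extension of Inverse-Strongly Monotone Mappings from Arbitrary Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a real Banach space $E$ is superreflexive if and only if, for some finite order $q$, every inverse-strongly monotone mapping of order $q$ from an arbitrary subset of $E$ into $E^*$ extends to such a mapping on $E$. In every other space we construct a mapping on a countable set which is inverse-strongly monotone of all orders $q\ge2$ and has no uniformly inverse monotone extension, whatever the modulus. The same construction proves that a Banach space has Ball's linear Markov cotype $q$ for some finite $q$ if and only if it is superreflexive. Both results rest on a version of James's tree theorem in which the tree is replaced by a stationary reversible Markov chain. This version also gives a short proof of the recent theorem that nontrivial Markov type forces superreflexivity.

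## 1. Introduction

Throughout, Banach spaces are real, and $\langle x,x^*\rangle$ is the value of $x^*\in E^*$ at $x\in E$. For $2\le q<\infty$, a Banach space is *$q$-uniformly convex* if there is $\kappa>0$ such that all of its vectors $a,b$ satisfy

$$\Big\|\frac{a+b}2\Big\|^q+\kappa\Big\|\frac{a-b}2\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2. \tag{1.1}$$

This is equivalent to a lower bound $c\varepsilon^q$ for the modulus of convexity [1]. A normed space $Y$ is *finitely representable* in $E$ if its finite-dimensional subspaces embed linearly in $E$ with distortion arbitrarily close to $1$. The space $E$ is *superreflexive* if every Banach space finitely representable in it is reflexive. Equivalently, $E$ has an equivalent norm which is both uniformly convex and uniformly smooth.

Let $S$ be a nonempty subset of $E$. A mapping $A:S\to E^*$ is called

(i) *inverse-strongly monotone of order $q$* if, for some $\alpha>0$,

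$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^q,\quad\forall x,y\in S; \tag{1.2}$$

(ii) *uniformly inverse monotone* if, for some nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$,

$$\langle x-y,Ax-Ay\rangle\ge\omega(\|Ax-Ay\|),\quad\forall x,y\in S. \tag{1.3}$$

The usual inverse-strongly monotone mappings are those of order $2$.

In 2008, Iiduka and Takahashi [2] studied the variational inequality for a mapping of order $2$ on a closed convex set $C$ through the iteration

$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n), \tag{1.4}$$

where $J$ is the duality mapping and $\Pi_C$ is the generalized projection. Saewan, Kumam, and Wattanawitoon [3] built this step into a hybrid projection method for common solutions of equilibrium, fixed point, and variational inequality problems. Both papers assume that $E$ is $2$-uniformly convex and uniformly smooth. In the main theorem of [3] the mapping $A$ is given on $C$, while in the applications it is given on all of $E$.

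In a Hilbert space the domain makes no difference. There, (1.2) with $q=2$ says that $I-2\alpha A$ is nonexpansive, so Kirszbraun's theorem [4] extends $A$ from any subset to the whole space. The link between this theorem and monotone operators goes back to Minty [5], and was developed by Reich and Simons [6]. Bauschke and Wang [7] gave explicit maximal monotone extensions in reflexive spaces. For convex functions given together with their gradients, Azagra, Le Gruyer, and Mudarra [8] proved extension theorems in superreflexive spaces. One may ask whether uniform convexity and smoothness are only tools in this theory, or whether an extension theorem for (1.2) already forces them.

The corresponding question for Lipschitz mappings led Ball [9] to two invariants. Let $P$ be a symmetric stochastic matrix indexed by a finite set $V$, and let $(Z_t)$ be the Markov chain with transition matrix $P$ and uniform initial distribution. A Banach space $X$ has *Markov type $p$* if

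$$\mathbb E\|a_{Z_n}-a_{Z_0}\|^p\le c\,n\,\mathbb E\|a_{Z_1}-a_{Z_0}\|^p \tag{1.5}$$

for a constant $c$ independent of $V$, $P$, $n$, and $a:V\to X$. For $r>0$ put

$$R_r=\big(I+r(I-P)\big)^{-1}=\frac1{1+r}\sum_{t\ge0}\Big(\frac r{1+r}\Big)^tP^t. \tag{1.6}$$

This matrix is again symmetric and stochastic. The space $X$ has *linear Markov cotype $q$* if

$$r\sum_{u,v}P_{uv}\|(R_ra)_u-(R_ra)_v\|^q\le c\sum_{u,v}(R_r)_{uv}\|a_u-a_v\|^q \tag{1.7}$$

for a constant $c$ independent of $V$, $P$, $r$, and $a$. Ball introduced (1.7) for $q=2$ and proved it in $2$-uniformly convex spaces. Naor, Peres, Schramm, and Sheffield [10] proved (1.5) in spaces with modulus of smoothness of power type $p$. Mendel and Naor [11] studied the weaker *metric* Markov cotype, in which the averages $(R_ra)_u$ may be replaced by other points near the $a_u$.

Very recently, it was shown in [12] that Markov type $p>1$ forces superreflexivity. Metric Markov cotype does not, because $\ell_1$ has metric Markov cotype $2$ [13]. We know of no earlier result deciding whether Ball's original condition (1.7), for an arbitrary finite $q$, forces superreflexivity.

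In this paper we answer both questions. Theorem 3.5 shows that each of the following is equivalent to the superreflexivity of $E$:

- $E$ has linear Markov cotype $q$ for some finite $q$.
- For some finite $q$, every mapping satisfying (1.2) on a subset of $E$ extends to $E$, with a possibly smaller constant $\alpha$.

The new implications are those leading to superreflexivity. They cover, for example, James's nonreflexive space of type $2$ [14], which contains no uniform copies of $\ell_1^n$. The order $q$ is allowed to depend on the space, and we do not claim that (1.7) gives a renorming of the same power type. The domain in our counterexample is countable, and we make no claim of necessity for extension from convex sets only.

The main step is Theorem 3.1. James [15] showed that the unit ball of a nonsuperreflexive space contains arbitrarily tall dyadic trees with uniformly separated branches. Such a tree has a root and leaves, so it cannot serve directly as a test for (1.7). We construct a stationary reversible chain which is almost a martingale, takes steps of length almost $1$, and stays within distance $1$ of its starting point for any prescribed number of steps.

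Two of our tools are known. One is the ordered norms of Brunel and Sucheston [16, 17], which were used for metric embeddings in [18]. The other is the amenability of the group of order automorphisms of the rationals [19]. As we understand it, ordered norms and chains of increasing maps also underlie [12]. Our contribution is to apply these tools to homeomorphisms of the circle, lifted to the line and cut off after many periods. Random homeomorphisms of the line which preserve length on average were studied in [20].

## 2. Preliminaries

We collect the known results that will be used, with proofs where we need a particular form.

**Lemma 2.1** (James [15], Enflo [21], and Pisier [22]). *For a Banach space $E$, the following are equivalent: $E$ is superreflexive; $E^*$ is superreflexive; $E$ has an equivalent uniformly convex and uniformly smooth norm; $E$ has an equivalent $q$-uniformly convex norm for some $q\in[2,\infty)$.*

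Let $(e_i)$ be the unit vectors of the space $c_{00}$ of finitely supported real sequences.

**Lemma 2.2** (Brunel and Sucheston [16, 17]; see also [18]). *If $X$ is not superreflexive, there is a norm $\|\cdot\|_o$ on $c_{00}$, with $\|e_1\|_o=1$, such that $(c_{00},\|\cdot\|_o)$ is finitely representable in $X$ and*

(1) $\|\sum_it_ie_{k_i}\|_o=\|\sum_it_ie_i\|_o$ *whenever* $k_1<k_2<\cdots$;

(2) *replacing two consecutive coefficients $(t_k,t_{k+1})$ by $(t_k+t_{k+1},0)$ does not increase the norm.*

The lemma is usually stated for nonreflexive $X$. The form above follows because finite representability is transitive. Put

$$\lambda_K=\Big\|\sum_{k=1}^K(e_{2k-1}-e_{2k})\Big\|_o. \tag{2.1}$$

**Lemma 2.3.** *The norm in Lemma 2.2 can be chosen so that $\lambda_K\to\infty$.*

*Proof.* By (2), the sequence $(\lambda_K)$ is nondecreasing. Suppose that it is bounded. Properties (1) and (2), together with convexity, give

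$$\lambda_1\max_k|t_k|\le\Big\|\sum_kt_k(e_{2k-1}-e_{2k})\Big\|_o\le2\Big(\sup_K\lambda_K\Big)\max_k|t_k|.$$

So the completion contains $c_0$. By James's distortion theorem [23], $c_0$ is finitely representable in $X$, and hence so is $\ell_1$. We may then use the $\ell_1$ norm, which satisfies (1) and (2) and has $\lambda_K=2K$. □

For a finitely supported signed measure $\xi=\sum_it_i\delta_{s_i}$ on $\mathbb R$, with $s_1<s_2<\cdots$, define $\|\xi\|_o=\|\sum_it_ie_i\|_o$. By (1) this is a well-defined norm, and it agrees with the original norm on measures supported in $\mathbb N$. Write $g_*\xi$ for the image of $\xi$ under $g$. Then:

(N1) $\|\xi\|_o$ is at most the total variation of $\xi$;

(N2) $\|g_*\xi\|_o=\|\xi\|_o$ if $g$ is strictly increasing on the support of $\xi$;

(N3) $\|\sum_j\xi(I_j)e_j\|_o\le\|\xi\|_o$ if $I_1<I_2<\cdots$ are finitely many disjoint intervals covering the support of $\xi$.

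The next lemma is a finite form of the amenability proved by Pestov [19].

**Lemma 2.4.** *Let $D\subset\mathbb R$ be finite, let $\Gamma$ be a finite set of increasing bijections of $\mathbb R$, and let $\eta>0$. Put $D'=D\cup\bigcup_{g\in\Gamma}g(D)$. There are strictly increasing maps $\varphi_1,\dots,\varphi_N:D'\to\mathbb N$ with the following property. If $l$ is uniform on $\{1,\dots,N\}$, then the distribution $\rho$ of $\varphi_l|_D$ and the distribution $\rho_g$ of $(\varphi_l\circ g)|_D$ satisfy*

$$\|\rho_g-\rho\|_1\le\eta,\quad\forall g\in\Gamma. \tag{2.2}$$

*Proof.* Let $\Sigma$ be the set of strictly increasing maps $D\to\mathbb N$, identified with the $|D|$-element subsets of $\mathbb N$. For a strictly increasing $\varphi:D'\to\mathbb N$ put

$$z_\varphi=\big(\delta_{(\varphi\circ g)|_D}-\delta_{\varphi|_D}\big)_{g\in\Gamma}\in\ell_1(\Gamma\times\Sigma).$$

Suppose that $0$ is not in the closed convex hull of these vectors. By separation, there are bounded functions $H_g$ on $\Sigma$ with

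$$\sum_{g\in\Gamma}\big[H_g((\varphi\circ g)|_D)-H_g(\varphi|_D)\big]\ge1\quad\text{for every }\varphi.$$

Ramsey's theorem gives an infinite subset of $\mathbb N$ on whose $|D|$-element subsets each $H_g$ oscillates by less than $1/|\Gamma|$. Any $\varphi$ with values in that subset gives a contradiction.

Hence some rational convex combination of the $z_\varphi$ has norm at most $\eta$. Repeating maps as needed turns it into a uniform average. □

**Lemma 2.5.** *Let $\Phi$ be a proper convex function on a Banach space, let $|\cdot|$ be a seminorm, and suppose that $\Phi(\frac{z+z'}2)+c|z-z'|^q\le\frac12(\Phi(z)+\Phi(z'))$ for all $z,z'$. If $\zeta\in\partial\Phi(z)$, then for every $z'$,*

$$\Phi(z')\ge\Phi(z)+\langle z'-z,\zeta\rangle+2c|z-z'|^q. \tag{2.3}$$

*If also $\zeta'\in\partial\Phi(z')$, then $\langle z-z',\zeta-\zeta'\rangle\ge4c|z-z'|^q$.*

*Proof.* Insert $\Phi(\frac{z+z'}2)\ge\Phi(z)+\frac12\langle z'-z,\zeta\rangle$ into the hypothesis to obtain (2.3). Then exchange $z$ and $z'$ and add. □

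**Lemma 2.6** (Ball [9] for $q=2$). *A $q$-uniformly convex space has linear Markov cotype $q$.*

*Proof.* We follow Ball's argument. Put $R=R_r$ and $h=Ra$, so that $(1+r)h_u=a_u+r\sum_vP_{uv}h_v$. Apply (2.3) to $\|\cdot-a_w\|^q$ at the point $h_u$. The linear terms cancel, and we get

$$\|a_u-a_w\|^q+r\sum_vP_{uv}\|h_v-a_w\|^q\ge(1+r)\|h_u-a_w\|^q+2^{1-q}\kappa r\sum_vP_{uv}\|h_u-h_v\|^q.$$

Multiply by $R_{wu}$ and sum over $w$ and $u$. Since $(1+r)R-rRP=I$,

$$\sum_{w,u}R_{wu}\|a_u-a_w\|^q\ge\sum_w\|h_w-a_w\|^q+2^{1-q}\kappa r\sum_{u,v}P_{uv}\|h_u-h_v\|^q.\qquad\square$$

A mapping into a dual space is *hemicontinuous* if its restriction to each line is weak* continuous.

**Theorem 2.7** (Browder [24] and Rockafellar [25]). *Let $Z$ be a reflexive Banach space, let $\Phi$ be a proper lower semicontinuous convex function on $Z$, and let $M:Z\to Z^*$ be monotone and hemicontinuous. Then $\partial\Phi+M$ is maximal monotone. Its range is $Z^*$ if, for some $z_0$,*

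$$\frac{\langle z-z_0,\zeta\rangle}{\|z\|}\longrightarrow\infty\quad\text{as }\|z\|\to\infty,\ \zeta\in\partial\Phi(z)+Mz. \tag{2.4}$$

## 3. Main Results

We first construct the reversible chain. We then derive the failure of (1.7) and of extension, and finally prove extension in superreflexive spaces.

**Theorem 3.1.** *Let $X$ be a Banach space which is not superreflexive. Let $0<\theta<1$, $\varepsilon>0$, and let $n\ge1$ be an integer. Then there are a finite set $V$, a symmetric stochastic matrix $P$ on $V$, and a mapping $f:V\to X$ such that*

(a) $\|f_u-f_v\|\ge\theta$ *whenever* $P_{uv}>0$;

(b) $\|f_u-f_v\|\le1$ *whenever $(P^t)_{uv}>0$ for some $t\le n$*;

(c) $\dfrac1{|V|}\displaystyle\sum_{v\in V}\|(Pf)_v-f_v\|\le\varepsilon$.

*Proof.* Fix the norm of Lemmas 2.2 and 2.3. Choose $\theta'\in(\theta,1)$ and integers $m,L$ with

$$\beta:=1-\frac4m>\theta',\qquad\frac1L<\frac\varepsilon2. \tag{3.1}$$

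All intervals below have the form $[s,s')$, and $|I|$ is the length of $I$. We divide the proof into five steps.

*Step 1. We choose homeomorphisms which preserve length on average.*

Let $\tau$ be the increasing homeomorphism of $\mathbb R$ with

$$\tau(s+1)=\tau(s)+1,\qquad\tau(0)=0,\qquad\tau(1/m)=1-1/m,$$

which is affine between $0$ and $1/m$ and between $1/m$ and $1$. Let $\Gamma$ consist of the $2m$ maps

$$s\longmapsto\tau^{\pm1}(s-j/m)+j/m,\qquad j=0,\dots,m-1.$$

The set $\Gamma$ is closed under inversion. Each $g\in\Gamma$ commutes with integer translations and satisfies $|g(s)-s|<1$.

Call the intervals $[k/m,(k+1)/m)$ *cells*. Both $\tau$ and $\tau^{-1}$ are affine on every cell. Each of them maps one cell in every period onto an interval of length $1-1/m$. The same is therefore true of every $g\in\Gamma$.

Fix a cell and a sign. As $j$ varies, the slopes of the corresponding $m$ maps on this cell run through the slopes of $\tau^{\pm1}$ on the $m$ cells of one period. Their average is $1$. Consequently,

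$$\frac1{|\Gamma|}\sum_{g\in\Gamma}|g^{-1}(I)|=|I|\quad\text{for every bounded interval }I. \tag{3.2}$$

*Step 2. We construct a periodic measure which is almost fixed on average, but is moved by each $g\in\Gamma$.*

Let $\mathcal M$ be the set of nonnegative measures on $\mathbb R$ which are invariant under integer translations and whose restriction to $[0,1)$ is finitely supported and has mass $1$. This set is convex and is preserved by $g_*$ for $g\in\Gamma$. Define

$$T\nu=\frac1{|\Gamma|}\sum_{g\in\Gamma}g_*\nu,\qquad\mu_0=\frac1m\sum_{k\in\mathbb Z}\delta_{k/m},\qquad\mu=\frac1L\sum_{t=0}^{L-1}T^t\mu_0.$$

Then $\mu\in\mathcal M$ and

$$T\mu-\mu=\frac1L\big(T^L\mu_0-\mu_0\big). \tag{3.3}$$

The measure $\mu_0$ gives each bounded interval its length, up to an error of at most $1/m$. By (3.2), this property is preserved by $T$, so $\mu$ has it too.

Given $g\in\Gamma$, let $I_g\subset[0,1)$ be the cell with $|g^{-1}(I_g)|=1-1/m$. Then

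$$(g_*\mu-\mu)(I_g)\ge\Big(1-\frac2m\Big)-\frac2m=\beta. \tag{3.4}$$

*Step 3. We cut off after many periods.*

For an integer $K>n$, write $\nu^K$ for the restriction of a measure $\nu$ to $[0,K)$. If $\nu,\nu'\in\mathcal M$, then

$$\nu^K-\nu'^K=\sum_{s,s'\in[0,1)}\nu(\{s\})\,\nu'(\{s'\})\sum_{k=0}^{K-1}(\delta_{s+k}-\delta_{s'+k}).$$

Each inner sum is either zero or an alternating sum of $2K$ atoms. Hence

$$\|\nu^K-\nu'^K\|_o\le\lambda_K. \tag{3.5}$$

Let $w$ be a composition of $t\le n$ members of $\Gamma$. Then $w_*(\mu^K)$ is the restriction of $w_*\mu$ to $[w(0),w(0)+K)$, and $|w(0)|\le t$. By (N1),

$$\|w_*(\mu^K)-(w_*\mu)^K\|_o\le2t. \tag{3.6}$$

From (3.3), (3.5), and (3.6),

$$\|w_*(\mu^K)-\mu^K\|_o\le\lambda_K+2n,\qquad\|T(\mu^K)-\mu^K\|_o\le\frac{\lambda_K}L+2. \tag{3.7}$$

For a lower bound, let $g\in\Gamma$ and let $s_g$ be the left endpoint of $I_g$. The periodic measure $g_*\mu-\mu$ has mass zero on every interval of length $1$. Partition $[s_g,s_g+K)$ into the $K$ translates $I_g+k$ and the $K$ intervals which follow them. The masses of these intervals are alternately $b$ and $-b$, where $b\ge\beta$ by (3.4).

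By (N3), the restriction of $g_*\mu-\mu$ to $[s_g,s_g+K)$ has norm at least $\beta\lambda_K$. It differs from the restriction to $[0,K)$ by total variation at most $4$. Together with (3.6), this gives

$$\|g_*(\mu^K)-\mu^K\|_o\ge\beta\lambda_K-6. \tag{3.8}$$

Put $\xi=\mu^K/(\lambda_K+2n)$. Since $\lambda_K\to\infty$, it follows from (3.1), (3.7), and (3.8) that we can fix $K$ so large that

$$\|g_*\xi-\xi\|_o\ge\theta',\qquad\|w_*\xi-\xi\|_o\le1,\qquad\|T\xi-\xi\|_o\le\frac\varepsilon2 \tag{3.9}$$

for all $g\in\Gamma$ and all compositions $w$ of at most $n$ members of $\Gamma$.

*Step 4. We build a finite symmetric chain.*

Let $D$ be the finite set of all points $w(s)$, where $s\in\operatorname{supp}\xi$ and $w$ is a composition of at most $n$ members of $\Gamma$, the identity included. Take $\varphi_1,\dots,\varphi_N$ from Lemma 2.4 with $\eta=\varepsilon/2$, and put

$$V=\{1,\dots,N\}\times\Gamma\times\{0,1\}.$$

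To each $v\in V$ attach a strictly increasing map $\sigma_v:D\to\mathbb N$ and a label $\gamma_v\in\Gamma$:

$$(\sigma_v,\gamma_v)=\begin{cases}(\varphi_l|_D,\ g),&v=(l,g,0),\\((\varphi_l\circ g)|_D,\ g^{-1}),&v=(l,g,1).\end{cases}$$

Let $\bar v$ be obtained from $v$ by changing its last coordinate. In both cases,

$$\sigma_{\bar v}(s)=\sigma_v(\gamma_v(s))\quad\text{whenever }s\in D\text{ and }\gamma_v(s)\in D. \tag{3.10}$$

Let $U$ be the permutation matrix of $v\mapsto\bar v$. Let $Q$ be the matrix which averages uniformly over each class $\{u:\sigma_u=\sigma_v\}$. Both matrices are symmetric and stochastic, and hence so is

$$P=QUQ.$$

Finally, define $f_v=(\sigma_v)_*\xi\in c_{00}$.

*Step 5. We verify* (a), (b), *and* (c).

If $P_{vv'}>0$, there is $u$ with $\sigma_u=\sigma_v$ and $\sigma_{\bar u}=\sigma_{v'}$. By (3.10), there is then $g\in\Gamma$ with $\sigma_{v'}(s)=\sigma_v(g(s))$ whenever $s,g(s)\in D$.

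Consider a path $v_0,\dots,v_t$ of positive probability, where $t\le n$, and let $g_1,\dots,g_t$ be the corresponding maps. For $s\in\operatorname{supp}\xi$, all the points $g_k\circ\cdots\circ g_t(s)$ lie in $D$. Therefore $\sigma_{v_t}(s)=\sigma_{v_0}(w(s))$, where $w=g_1\circ\cdots\circ g_t$. By (N2),

$$\|f_{v_t}-f_{v_0}\|_o=\|(\sigma_{v_0})_*(w_*\xi-\xi)\|_o=\|w_*\xi-\xi\|_o.$$

Thus (3.9) gives (b), and it gives (a) with $\theta'$ in place of $\theta$.

Let $\pi$ be the distribution of $(\sigma_v,\gamma_v)$ for uniform $v$, and let $\pi_1$ be its first marginal. Then

$$\pi(\sigma,g)=\frac{\rho(\sigma)+\rho_{g^{-1}}(\sigma)}{2|\Gamma|}.$$

By (2.2), the $\ell_1$ distance from $\pi$ to the product of $\rho$ with the uniform distribution on $\Gamma$ is at most $\eta/2$. Hence also $\|\pi_1-\rho\|_1\le\eta/2$. So the conditional probabilities $\pi(g\mid\sigma)$ satisfy

$$\sum_\sigma\pi_1(\sigma)\sum_{g\in\Gamma}\Big|\pi(g\mid\sigma)-\frac1{|\Gamma|}\Big|\le\eta. \tag{3.11}$$

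Since $Qf=f$, formula (3.10) yields

$$(Pf)_v-f_v=(\sigma_v)_*\sum_{g\in\Gamma}\pi(g\mid\sigma_v)(g_*\xi-\xi).$$

By (N2), (3.9), and (3.11), the average of its norm over $v$ is at most $\|T\xi-\xi\|_o+\eta\le\varepsilon$. This is (c).

The vectors $f_v$ span a finite-dimensional subspace of $(c_{00},\|\cdot\|_o)$. By finite representability, this subspace has a linear embedding into $X$ which multiplies every norm by a factor between $\theta/\theta'$ and $1$. Composing $f$ with this embedding proves the theorem. □

Passing to resolvents gives the form needed below.

**Corollary 3.2.** *Let $X$ be a Banach space which is not superreflexive, and let $k,n\ge1$ be integers. There are a finite set $V$, a symmetric stochastic matrix $P$, and $a:V\to X$ such that, with $R=R_n$ and $h=Ra$,*

$$\frac1{|V|}\sum_{u,v}R_{uv}\,e^{\|a_u-a_v\|/2}<3e^{k/2}, \tag{3.12}$$

$$\frac1{|V|}\sum_{(u,v)\in\mathcal G}P_{uv}\ge\frac12,\qquad\text{where }\mathcal G=\Big\{(u,v):P_{uv}>0,\ \|h_u-h_v\|>\frac k3\Big\}. \tag{3.13}$$

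*Both inequalities persist under sufficiently small perturbations of $a$. Moreover, $X$ has no finite linear Markov cotype.*

*Proof.* Apply Theorem 3.1 with $\theta=3/4$, with $\varepsilon=1/(32n)$, and with $kn$ in place of $n$. Put $a=kf$.

If $(P^t)_{uv}>0$, then (b) and the triangle inequality give $\|a_u-a_v\|\le k\lceil t/(kn)\rceil\le k+t/n$. By (1.6), the left side of (3.12) is at most

$$\frac{e^{k/2}}{n+1}\sum_{t\ge0}\Big(\frac{ne^{1/(2n)}}{n+1}\Big)^t=\frac{e^{k/2}}{1-n(e^{1/(2n)}-1)}\le\frac{e^{k/2}}{2-\sqrt e}<3e^{k/2}.$$

Next, $h-a=nR(Pa-a)$. By (c), the average of $\|h_v-a_v\|$ is at most $k/32$. Hence $\|h_v-a_v\|\le k/8$ for at least three quarters of the points $v$.

Under the distribution $P_{uv}/|V|$ both marginals are uniform, so with probability at least $1/2$ both $u$ and $v$ are such points. In that case (a) gives $\|h_u-h_v\|\ge3k/4-k/4>k/3$. This proves (3.13). Stability under perturbation follows from the strict inequalities in (3.12) and in the definition of $\mathcal G$.

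Finally, take $k=1$ and divide (1.7), with $r=n$, by $|V|$. The left side is at least $n\,3^{-q}/2$. The right side is bounded independently of $n$ by (3.12). So (1.7) fails for large $n$. □

We now turn to monotone mappings. With Section 4.1 in mind, we allow $E$ and $E^*$ to exchange roles. For a mapping $E^*\to E$, hemicontinuity means weak continuity on lines.

**Theorem 3.3.** *Let $E$ be a Banach space which is not superreflexive, and let $(Y,X)$ be either $(E,E^*)$ or $(E^*,E)$. There are a countable set $S\subset Y$ and a mapping $A:S\to X$, inverse-strongly monotone of every order $q\ge2$, with the following property. For every monotone hemicontinuous extension $B:Y\to X$ of $A$, there are $y_k,y_k'\in Y$ such that*

$$\|By_k-By_k'\|\longrightarrow\infty,\qquad\langle y_k-y_k',By_k-By_k'\rangle\longrightarrow0. \tag{3.14}$$

*In particular, $A$ has no uniformly inverse monotone extension to $Y$.*

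*Proof.* We divide the proof into three steps.

*Step 1. We define $A$.*

By Lemma 2.1, $X$ is not superreflexive, so it is infinite-dimensional. For each $k\ge1$, apply Corollary 3.2 with an integer $n_k\ge ke^{k/2}$. This gives a finite family $(a_v)_{v\in V_k}$, and we take the sets $V_k$ to be disjoint.

Perturb the vectors one at a time, keeping (3.12) and (3.13), so that the union of all these families is linearly independent. Enumerate it as $a_1,a_2,\dots$.

Put $x_1=0$. Suppose that $x_1,\dots,x_{i-1}$ have been chosen. The vectors $a_i-a_j$, $j<i$, are linearly independent, and $Y$ separates the points of $X$. So there is $x_i\in Y$ taking any prescribed values on these vectors, and we choose it so that

$$\langle x_i-x_j,a_i-a_j\rangle=e^{\|a_i-a_j\|/2},\quad\forall j<i. \tag{3.15}$$

The points $x_i$ are distinct. Put $S=\{x_i:i\ge1\}$ and $Ax_i=a_i$. Since $\inf_{t>0}t^{-q}e^{t/2}>0$, the mapping $A$ satisfies (1.2) for every $q\ge2$.

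*Step 2. We prove* (3.14).

Let $B$ be a monotone hemicontinuous extension, and fix $k$. Write $V,P,R,h,\mathcal G,n$ for the objects of the $k$th family, and write $x_v$ for the point of $S$ with $Ax_v=a_v$.

Regard the elements of $X$ as functionals on $Y$. Choose a finite-dimensional subspace $F\subset Y$ which contains the points $x_v$, $v\in V$, and satisfies

$$\|(h_u-h_v)|_F\|>\frac k3,\quad\forall(u,v)\in\mathcal G. \tag{3.16}$$

Give $F$ an auxiliary Euclidean norm $|\cdot|$, and let $\Lambda:F\to F^*$ be the derivative of $\frac12|\cdot|^2$. For $\delta>0$ put

$$B_\delta y=(By)|_F+\delta\Lambda y,\quad y\in F.$$

This mapping is monotone, and it maps $F$ onto $F^*$ by Theorem 2.7. Put $a_v^\delta=B_\delta x_v$ and $h^\delta=Ra^\delta$, and choose $y_v^\delta\in F$ with $B_\delta y_v^\delta=h_v^\delta$.

We have $a^\delta-h^\delta=n(I-P)h^\delta=(I-R)a^\delta$. Monotonicity gives $\langle x_v-y_v^\delta,a_v^\delta-h_v^\delta\rangle\ge0$. Using the symmetry of $P$ and $R$, we obtain

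$$\begin{aligned}\frac n2\sum_{u,v}P_{uv}\langle y_u^\delta-y_v^\delta,h_u^\delta-h_v^\delta\rangle&=\sum_v\langle y_v^\delta,a_v^\delta-h_v^\delta\rangle\\&\le\sum_v\langle x_v,a_v^\delta-h_v^\delta\rangle\\&=\frac12\sum_{u,v}R_{uv}\langle x_u-x_v,a_u^\delta-a_v^\delta\rangle.\end{aligned} \tag{3.17}$$

As $\delta\to0$, we have $a_v^\delta\to a_v|_F$ and $h_v^\delta\to h_v|_F$. By (3.12), (3.15), and (3.17), for all small $\delta$,

$$\frac1{|V|}\sum_{u,v}P_{uv}\Big[\langle y_u^\delta-y_v^\delta,By_u^\delta-By_v^\delta\rangle+\delta|y_u^\delta-y_v^\delta|^2\Big]\le\frac{3e^{k/2}}n\le\frac3k. \tag{3.18}$$

Both terms in the bracket are nonnegative. Hence $\delta|y_u^\delta-y_v^\delta|=O(\sqrt\delta)$ whenever $P_{uv}>0$. For such pairs,

$$(By_u^\delta-By_v^\delta)|_F=h_u^\delta-h_v^\delta-\delta\Lambda(y_u^\delta-y_v^\delta)\longrightarrow(h_u-h_v)|_F.$$

By (3.16), we can fix $\delta$ so small that (3.18) holds and $\|By_u^\delta-By_v^\delta\|>k/3$ for every $(u,v)\in\mathcal G$. By (3.13) and (3.18), at least one pair in $\mathcal G$ satisfies

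$$0\le\langle y_u^\delta-y_v^\delta,By_u^\delta-By_v^\delta\rangle\le\frac6k.$$

Take these two points as $y_k$ and $y_k'$.

*Step 3. We exclude uniformly inverse monotone extensions.*

Suppose that an extension $B:Y\to X$ satisfies (1.3). Then $B$ is monotone. For $y,d\in Y$ and $|t|\le1$,

$$\omega(\|B(y+td)-By\|)\le\langle td,B(y+td)-By\rangle\le|t|\,\langle d,B(y+d)-B(y-d)\rangle.$$

So $B$ is norm continuous on lines, and Step 2 applies. But (3.14) is incompatible with (1.3). □

The opposite direction is simpler. Its proof adapts the kernel average construction of Bauschke and Wang [7] by adding a uniformly convex term to the Fitzpatrick function [26].

**Proposition 3.4.** *Suppose that $E^*$ satisfies* (1.1). *If $S\subset E$ is nonempty and $A:S\to E^*$ satisfies* (1.2) *with the same $q$, then $A$ has an extension $B:E\to E^*$ satisfying* (1.2) *with constant $4^{1-q}\kappa\alpha$.*

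*Proof.* The space $E$ is reflexive. Put $\gamma=2^{2-q}\kappa\alpha$ and $\psi(b)=\alpha\|b\|^q$ for $b\in E^*$. The conjugate $\psi^*$ on $E$ is a positive multiple of $\|\cdot\|^{q/(q-1)}$. Thus $j=\partial\psi^*=(\partial\psi)^{-1}$ is defined on all of $E$. By Lemma 2.5, $j$ is single-valued and

$$\langle u-u',ju-ju'\rangle\ge\gamma\|ju-ju'\|^q. \tag{3.19}$$

In particular, $j$ is continuous. Also, $j0=0$.

On $E\times E^*$ define the lower semicontinuous convex function

$$\Phi(y,b)=\sup_{s\in S}\big\{\langle y,As\rangle+\langle s,b\rangle-\langle s,As\rangle+\alpha\|b-As\|^q\big\}.$$

By (1.2), $\Phi(s,As)=\langle s,As\rangle$ for $s\in S$. The term indexed by $s$ then shows that $(As,s)\in\partial\Phi(s,As)$. Each term of the supremum, and hence $\Phi$, satisfies the hypothesis of Lemma 2.5 with $|(y,b)|=\|b\|$ and $c=\gamma/4$.

Let $G$ be the set of pairs $(x,a)\in E\times E^*$ such that

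$$(a-ju,\ x-u)\in\partial\Phi(x+u,\ a+ju)\quad\text{for some }u\in E. \tag{3.20}$$

Taking $u=0$ shows that $G$ contains the graph of $A$. For two solutions of (3.20), denote the differences by $\Delta x,\Delta a,\Delta u,\Delta j$. Lemma 2.5 gives

$$\begin{aligned}2\langle\Delta x,\Delta a\rangle-2\langle\Delta u,\Delta j\rangle&=\langle\Delta x+\Delta u,\Delta a-\Delta j\rangle+\langle\Delta x-\Delta u,\Delta a+\Delta j\rangle\\&\ge\gamma\|\Delta a+\Delta j\|^q.\end{aligned}$$

Together with (3.19), this yields

$$2\langle\Delta x,\Delta a\rangle\ge\gamma\big(\|\Delta a+\Delta j\|^q+\|\Delta j\|^q\big)\ge2^{1-q}\gamma\|\Delta a\|^q.$$

So $G$ is the graph of a mapping which satisfies (1.2) with constant $2^{-q}\gamma=4^{1-q}\kappa\alpha$.

It remains to show that its domain is $E$. Fix $x\in E$ and put

$$M(y,b)=\big(2j(y-x)-b,\ y-2x\big)\in E^*\times E.$$

This mapping is continuous and monotone. Fix $s\in S$, put $z_0=(s,As)$, and choose $\zeta_0\in(\partial\Phi+M)z_0$. For $z=(y,b)$ and $\zeta\in(\partial\Phi+M)z$,

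$$\begin{aligned}\langle z-z_0,\zeta-\zeta_0\rangle&\ge\gamma\|b-As\|^q+2\langle y-s,j(y-x)-j(s-x)\rangle\\&\ge\gamma\|b-As\|^q+2\big[\psi^*(y-x)-\psi^*(s-x)-\langle y-s,j(s-x)\rangle\big].\end{aligned}$$

The right side grows superlinearly in $\|z\|$, so (2.4) holds. By Theorem 2.7, there is $(y,b)$ with $0\in\partial\Phi(y,b)+M(y,b)$. Then $u=y-x$ and $a=b-ju$ satisfy (3.20). □

We can now state the characterization.

**Theorem 3.5.** *For a real Banach space $E$, the following are equivalent.*

(1) *$E$ is superreflexive; that is, it has an equivalent uniformly convex and uniformly smooth norm.*

(2) *$E$ has linear Markov cotype $q$ for some $q\in[2,\infty)$.*

(3) *$E^*$ has linear Markov cotype $q$ for some $q\in[2,\infty)$.*

(4) *For some $q\in[2,\infty)$, every inverse-strongly monotone mapping of order $q$ from a subset of $E$ into $E^*$ extends to an inverse-strongly monotone mapping of order $q$ on $E$.*

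(5) *Every mapping from a countable subset of $E$ into $E^*$ which is inverse-strongly monotone of all orders $q\ge2$ has a uniformly inverse monotone extension to $E$.*

*Proof.* Properties (2)–(5) are unchanged by an equivalent renorming. Lemmas 2.1 and 2.6 show that (1) implies (2) and (3). Corollary 3.2 and Lemma 2.1 give both converses.

Assume (1). Then $E^*$ has an equivalent $q$-uniformly convex norm, which is a dual norm because $E$ is reflexive. Proposition 3.4 gives (4). Clearly (4) implies (5), and (5) implies (1) by Theorem 3.3. □

**Remark 3.6.** For a given $k$, Step 2 of the proof of Theorem 3.3 uses only finitely many points of $S$. Hence, if $E$ is not superreflexive, extension from finite sets already fails to hold with a uniform constant, for every order $q$.

## 4. Application

### 4.1. Strongly Monotone Operators

A set $G\subset E\times E^*$ is *strongly monotone of order $q$* if, for some $\alpha>0$,

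$$\langle x-y,x^*-y^*\rangle\ge\alpha\|x-y\|^q,\quad\forall(x,x^*),(y,y^*)\in G. \tag{4.1}$$

For $q=2$ this is the inequality displayed in [3, (1.9)]. For general $q$ it is satisfied by the generalized duality mapping of a $q$-uniformly convex space [3, Lemma 2.2]. We call $G$ *surjective* if its projection onto $E^*$ is all of $E^*$.

**Theorem 4.1.** *A Banach space $E$ is superreflexive if and only if, for some $q\in[2,\infty)$, every nonempty strongly monotone set of order $q$ in $E\times E^*$ is contained in a surjective strongly monotone set of order $q$.*

*Proof.* A set satisfies (4.1) exactly when its inverse is the graph of an inverse-strongly monotone mapping of order $q$ from a subset of $E^*$ into $E$. The set is surjective exactly when that mapping is defined on all of $E^*$.

If $E$ is superreflexive, give it a $q$-uniformly convex norm and apply Proposition 3.4 to $E^*$. If it is not, apply Theorem 3.3 with $(Y,X)=(E^*,E)$. □

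### 4.2. Markov Type

The following theorem is due to [12]. We show that it also follows from Theorem 3.1.

**Theorem 4.2** ([12]). *A Banach space of Markov type $p>1$ is superreflexive.*

*Proof.* Suppose that $E$ is not superreflexive, and fix $n\ge1$. Apply Theorem 3.1 to $X=E^*$ with $\theta=7/8$ and $\varepsilon=1/(4n)$. By (a), $P_{uu}=0$ for every $u$. For the pairs with $P_{uv}>0$, choose unit vectors $W(u,v)=-W(v,u)$ in $E$ such that

$$\langle W(u,v),f_v-f_u\rangle\ge\frac34.$$

Let $(Z_t)$ be the stationary chain with transition matrix $P$. For distinct $s,t\in\{0,\dots,n-1\}$, property (c) gives

$$\big|\mathbb E\langle W(Z_t,Z_{t+1}),f_{Z_{s+1}}-f_{Z_s}\rangle\big|\le\varepsilon.$$

Indeed, for $s>t$ we condition on $Z_0,\dots,Z_s$, and for $s<t$ we condition on $Z_{s+1},\dots,Z_n$ and use reversibility. By (b),

$$\mathbb E\Big\|\sum_{t<n}W(Z_t,Z_{t+1})\Big\|\ge\mathbb E\Big\langle\sum_{t<n}W(Z_t,Z_{t+1}),f_{Z_n}-f_{Z_0}\Big\rangle\ge\frac{3n}4-n^2\varepsilon=\frac n2. \tag{4.2}$$

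We next realize this sum as a displacement. Orient each unordered pair with $P_{uv}>0$, and let $\mathcal E$ be the resulting set of edges. For an integer $M$, define a chain on $V\times\{1,\dots,M\}^{\mathcal E}$ as follows.

From $(u,z)$, choose $v$ with probability $P_{uv}$. Let $z'$ be obtained from $z$ by adding $1$ to the coordinate of the edge if it is crossed forwards, and subtracting $1$ if it is crossed backwards. Move to $(v,z')$ if $z'$ lies in the box, and otherwise stay at $(u,z)$. The transition matrix of this chain is symmetric.

Put $a_{(u,z)}=\sum_{e\in\mathcal E}z_eW(e)$. Each step changes $a$ by at most $1$ in norm. As $M\to\infty$, the probability that one of the first $n$ moves is refused tends to $0$. So, by (4.2), the mean displacement after $n$ steps is at least $n/3$ for large $M$. Inequality (1.5) would then give $(n/3)^p\le cn$ for every $n$, which is impossible for $p>1$. □

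By [10, 22], every superreflexive space has Markov type $p$ for some $p>1$. Theorems 3.5 and 4.2 therefore give the following relation between Ball's two invariants.

**Corollary 4.3.** *A Banach space has Markov type $p$ for some $p>1$ if and only if it has linear Markov cotype $q$ for some $q<\infty$, and if and only if its dual has linear Markov cotype $q$ for some $q<\infty$.*
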